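# Nonconvex Resource Allocation under Nested Risk Constraints has an Exact Long-Run Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-constrained nonconvex resource allocation can have a positive duality gap in a single slot. We study it over $T$ slots with i.i.d. states, where each of $N$ users evaluates total service by nesting its own risk measure. For dominated services, we determine the limiting region of achievable risk-adjusted rates. It is given by a one-slot formula in which the users pool their risks through inf-convolution, although they cannot exchange anything. The risk measures need only be normalized, monotone and translation equivariant, so they may differ across users and may be nonconvex, like the value-at-risk. Neither decomposability nor nonatomicity is required. For concave utilities, under Slater's condition, the primal and dual values converge to the value of an explicit finite-dimensional dual.

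For services in $[0,1]$ and law-invariant convex risk measures on a nonatomic space, an explicit policy comes within $O(\sqrt{N\log(NT)/T})$ of any point of the region. In this class, the worst-case duality gap of the max-min problem is $\Theta(\sqrt{N\log T/T})$, provided that $N\ge4$ and $T$ exceeds a fixed polynomial in $N$. We also extend the formula to systems with a finite controlled state.

**Notation:** Inequalities between vectors and the positive part $(\cdot)_+$ are componentwise, $\mathbf 1$ is the all-ones vector, and $\Delta$ is the probability simplex in $\mathbb R^N$. We write $\mathcal L_q$ for $\mathcal L_q(\mathrm P,\mathbb R)$ and $h^t$ for $(h_1,\dots,h_t)$. A function is *simple* if it is Borel and takes finitely many values. Logarithms are natural.

## 1 Introduction and Problem Setting

Let $H$ be a random element of $\mathcal H=\mathbb R^{N_H}$ with law $\mathrm P$, such as the fading state of a wireless network. Let $\Pi$ be a nonempty set of Borel allocation rules $p:\mathcal H\to\mathbb R^{N_p}$. A Borel function $f$ with values in $\mathbb R^N$ gives the services $f_p(h)\triangleq f(p(h),h)$ of $N$ users. User $i$ has a risk measure $\rho_i$, and we write

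$$u_i(Z)\triangleq-\rho_i(-Z),\qquad u(Z_1,\dots,Z_N)\triangleq(u_1(Z_1),\dots,u_N(Z_N))$$

for risk-adjusted service. Given concave utilities $g^o,g$ and a convex set $\mathcal X\subseteq\mathbb R^N$, Kalogerias [2022] posed the problem

$$\begin{array}{ll}\underset{x\in\mathcal X,\ p\in\Pi}{\text{maximize}}&g^o(x)\\ \text{subject to}&x\le u(f_p),\quad g(x)\ge0.\end{array}\tag{RCP}$$

Suppose that all $\rho_i$ are expectations, $\Pi$ is decomposable and $\mathrm P$ is nonatomic. Then strictly feasible instances have zero duality gap, however nonconvex $f$ is [Luo and Zhang, 2008, Ribeiro and Giannakis, 2010]. The design then separates into finding prices for the users and maximizing a weighted sum of services in each state.

Kalogerias [2022] sought the same conclusion for risk measures that may be chosen freely for each user. That statement is false in general. The revised paper [Kalogerias and Pougkakiotis, 2026] gives a mean-CVaR counterexample, and recovers strong duality by averaging the service over an atomless part of the state before risk is evaluated. It requires convex risk measures and a form of decomposability, and it names dynamic models as a direction for further work.

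We consider the dynamic model, with no inner averaging. Let $H_1,\dots,H_T$ be independent with law $\mathrm P$. A *policy* $\pi$ is a sequence of Borel maps $\pi_t:\mathcal H^t\to\mathbb R^{N_p}$ such that $p_t\triangleq\pi_t(h^{t-1},\cdot)\in\Pi$ for every history $h^{t-1}$. Each user evaluates total service by the time-consistent recursion of [Ruszczyński, 2010]:

$$J_{T+1}\equiv0,\qquad J_t(h^{t-1})=u\big(f_{p_t}(\cdot)+J_{t+1}(h^{t-1},\cdot)\big),\qquad J^T(\pi)\triangleq J_1.\tag{1}$$

We admit the policies for which every $J_t$ is Borel. This holds automatically for all policies constructed below. The achievable region is

$$\mathcal R_T\triangleq\{x\in\mathbb R^N\mid Tx\le J^T(\pi)\text{ for some policy }\pi\},$$

and our problem is

$$\begin{array}{ll}\underset{x\in\mathcal X}{\text{maximize}}&g^o(x)\\ \text{subject to}&x\in\mathcal R_T,\quad g(x)\ge0.\end{array}\tag{RCP-T}$$

For translation equivariant risk measures, using one rule $p$ in every slot gives $J^T=Tu(f_p)$. So (RCP) is exactly (RCP-T) restricted to stationary memoryless policies.

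Two cases help to interpret (1). If $\rho_i$ is coherent with risk envelope $\mathbb A^i$, then $J_i^T$ is the worst expected total service when every slot may be reweighted, adaptively, by a density in $\mathbb A^i$. If $\rho_i$ is entropic, then $J_i^T/T$ is the $T$-slot effective capacity [Wu and Negi, 2003].

Time sharing already suggests that $\mathcal R_T$ becomes convex as $T$ grows. The questions are what the limit is, which policy reaches it, and how fast. The limit can be much larger than the convex hull of $\mathcal R_1$. A user who is short-changed now can be compensated later, and such promises act as a currency in which the users insure one another. Under the assumptions of Section 3, we show that this insurance is asymptotically perfect and that nothing better is possible.

**Earlier work.** Chow and Pavone [2013] treat nested risk constraints by dynamic programming, with the risk threshold as an additional state. Ahmadi et al. [2021] obtain a one-sided Lagrangian bound for discounted problems with a common coherent risk measure. Optimal queue overflow exponents, which are related to the entropic case, are obtained in [Stolyar, 2008, Venkataramanan and Lin, 2010].

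Inf-convolution is the standard tool of risk sharing, both static [Barrieu and El Karoui, 2005, Filipović and Svindland, 2008, Embrechts et al., 2018] and dynamic [Jobert and Rogers, 2008, Tam et al., 2026]. Those models have a freely transferable good, and ours does not.

Several ideas in our proofs are borrowed. Confining continuation values to a half-space is due to Fudenberg and Levine [1994]; see [Hörner et al., 2011] for stochastic games and [Kochov and Song, 2023] for repeated games with recursive utility. Lemma 3 is a deterministic form of the argument of Blackwell [1956]. The convex envelope in our dual parallels that of Aumann and Maschler [1995], with users in the role of types. The logarithmic barrier of Section 5 comes from online learning [Foster et al., 2016]. To our knowledge, the formula for general heterogeneous risk measures and the matching finite-horizon bounds are new.

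## 2 Lagrangian Duality and Risk Pooling

Attach multipliers $\lambda_g\ge0$ to $g(x)\ge0$ and $\lambda\ge0$ to $x\le J^T(\pi)/T$. The dual function of (RCP-T) is

$$D_T(\lambda_g,\lambda)=\Gamma(\lambda_g,\lambda)+\sup_{y\in\mathcal R_T}\langle\lambda,y\rangle,$$

where

$$\Gamma(\lambda_g,\lambda)\triangleq\sup_{x\in\mathcal X}\ g^o(x)+\langle\lambda_g,g(x)\rangle-\langle\lambda,x\rangle .$$

Let $P_T^*$ be the optimal value of (RCP-T), and let $D_T^*\triangleq\inf D_T\ge P_T^*$. Evaluating $D_T$ is itself a multistage problem with $N$ different nested criteria.

We compare it with a one-slot problem in which the users may trade service at prices $\lambda$, state by state. Define the *pooled value*

$$K(\lambda)\triangleq\sup\big\{\langle\lambda,u(f_p+Y)\rangle\ \big|\ p\in\Pi,\ Y:\mathcal H\to\mathbb R^N\text{ bounded and Borel},\ \langle\lambda,Y(\cdot)\rangle\le0\big\},\tag{2}$$

which may be $+\infty$, and the *pooled region*

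$$\mathcal K\triangleq\{x\in\mathbb R^N\mid\langle\lambda,x\rangle\le K(\lambda)\text{ for all }\lambda\ge0\}.\tag{3}$$

The set $\mathcal K$ is closed, convex and closed downward. The function $K$ is positively homogeneous but need not be convex. Set $K=+\infty$ outside the nonnegative orthant. Its conjugate is then the indicator of $\mathcal K$, so its closed convex envelope $K^{**}$ is the support function of $\mathcal K$. The *pooled dual function* is

$$D_\infty(\lambda_g,\lambda)\triangleq\Gamma(\lambda_g,\lambda)+K^{**}(\lambda).$$

Let $P_\infty^*$ be the value of (RCP-T) with $\mathcal K$ in place of $\mathcal R_T$. We measure the finite-horizon loss by

$$\delta_T\triangleq\inf\{\varepsilon\ge0\mid\mathcal K-\varepsilon\mathbf 1\subseteq\mathcal R_T\}.$$

## 3 Main Results

**Assumption 1 (Structural Setting).** *For some $q\in[1,\infty]$:*

1. *Each $\rho_i:\mathcal L_q\to\mathbb R$ is nondecreasing, with $\rho_i(0)=0$ and $\rho_i(Z+c)=\rho_i(Z)+c$ for $c\in\mathbb R$.*
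2. *There is $G\in\mathcal L_q$ such that $\|f_p(h)\|_\infty\le G(h)$ for all $p\in\Pi$ and $h\in\mathcal H$.*

This covers the CVaR, the value-at-risk and, for bounded services, the entropic risk. It excludes the non-monotone mean-absolute deviation. The $u_i$ inherit the three properties in condition (1). With $M\triangleq\max_i\max\{\rho_i(G),u_i(G)\}$, induction in (1) gives

$$\|J_t(h^{t-1})\|_\infty\le(T-t+1)M.\tag{4}$$

We first record how $K$ is computed. For nonzero $\lambda\ge0$ with support $I$, let

$$u_\lambda(Z)\triangleq\sup\Big\{\sum_{i\in I}\lambda_iu_i(Z_i/\lambda_i)\ \Big|\ Z_i\in\mathcal L_q,\ \sum_{i\in I}Z_i=Z\Big\}.$$

Up to signs, this is the inf-convolution of the rescaled risk measures. The three formulas below are known in risk sharing [Barrieu and El Karoui, 2005, Embrechts et al., 2018].

**Lemma 1 (Closed Forms).** *Let Assumption 1 hold, and suppose that $q=\infty$ or that the $\rho_i$ are norm continuous. Then*

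$$K(\lambda)=\sup_{p\in\Pi}u_\lambda(\langle\lambda,f_p\rangle).\tag{5}$$

*Moreover:*

1. *If $q=1$ and the $\rho_i$ are coherent, with convex weak-star compact envelopes $\mathbb A^i$, then $u_\lambda(Z)=\inf\{\mathbb E\{\zeta Z\}\mid\zeta\in\bigcap_{i\in I}\mathbb A^i\}$. In particular, CVaRs at levels $\beta_i$ pool to the CVaR at level $\max_{i\in I}\beta_i$.*
2. *If $q=\infty$ and $\rho_i(Z)=\theta_i^{-1}\log\mathbb E\{e^{\theta_iZ}\}$ with $\theta_i>0$, then $u_\lambda(Z)=-r\log\mathbb E\{e^{-Z/r}\}$, where $r=\sum_i\lambda_i/\theta_i$.*
3. *If $q=\infty$, $\mathrm P$ is nonatomic and $\rho_i(Z)=\inf\{t\mid\mathrm P(Z>t)\le\alpha_i\}$ with $\alpha_i\in(0,1)$, then $u_\lambda(Z)\ge v$ if and only if $\mathrm P(Z<v)\le\sum_{i\in I}\alpha_i$.*

*Proof of Lemma 1.* Substitute $Z_i=\lambda_i(f_{p,i}+Y_i)$ in (2). By monotonicity, the budget constraint may be taken as an equality. For $q<\infty$, a transfer $Y$ in $\mathcal L_q$ is approximated by $Y1_{\{\|Y\|\le m\}}$, which obeys the same constraint. This proves (5).

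In case (1), the inf-convolution is convex and bounded above by a continuous function. It is therefore continuous or identically $-\infty$. Its conjugate is the sum of the conjugates, which is the indicator of $\bigcap_{i\in I}\mathbb A^i$. The CVaR envelopes $\{0\le\zeta\le1/\beta_i,\ \mathbb E\{\zeta\}=1\}$ are nested.

Case (2) is Hölder's inequality, with equality at $Z_i=\lambda_iZ/(\theta_ir)$.

In case (3), $u_i(Z)\ge v$ means $\mathrm P(Z<v)\le\alpha_i$. Necessity follows from the union bound and left continuity in $v$. For sufficiency, split $\{Z<v\}$ into events $A_i$ with $\mathrm P(A_i)\le\alpha_i$. Then $W_i=(Z-v)1_{A_i}$ satisfy $u_i(W_i/\lambda_i)\ge0$ and $\sum_iW_i\le Z-v$. ∎

**Theorem 1 (The Long-Run Region).** *Let Assumption 1 hold. Then:*

1. *$\mathcal R_T\subseteq\mathcal K$ for every $T$.*
2. *For every $x$ in the interior of $\mathcal K$, there are a policy $\pi$ with finitely many memory states and a constant $C$ such that $J^T(\pi)\ge Tx-C\mathbf 1$ for every $T$.*
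3. *$\delta_T\to0$ as $T\to\infty$.*

**Remark 1 (Separation).** In the setting of Lemma 1, suppose that for each $\lambda$ some $p_\lambda\in\Pi$ maximizes $\langle\lambda,f_p(h)\rangle$ state by state. Since $u_\lambda$ is monotone, $p_\lambda$ attains (5), and our policies need only these rules. The optimization in each slot is then the usual risk-neutral weighted-sum maximization. Risk enters only through the price update.

**Assumption 2 (Utilities).** *The functions $g^o,g$ are real-valued and concave, $\mathcal X$ is convex, and $P^*_\infty<\infty$. There are $x^\circ\in\mathcal X$ and $\sigma>0$ with $g(x^\circ)>0$ and $x^\circ+\sigma\mathbf 1\in\mathcal K$.*

The last condition holds whenever (RCP) is strictly feasible, because $\mathcal R_1\subseteq\mathcal K$.

**Theorem 2 (Exact Long-Run Duality).** *Under Assumptions 1 and 2, $P^*_\infty=\min_{\lambda_g,\lambda\ge0}D_\infty(\lambda_g,\lambda)$. Whenever $\delta_T<\sigma$,*

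$$P_\infty^*-\frac{\delta_T}{\sigma}\big(P_\infty^*-g^o(x^\circ)\big)\ \le\ P_T^*\ \le\ D_T^*\ \le\ P_\infty^*.$$

*In particular, $P_T^*$ and $D_T^*$ both converge to $P_\infty^*$.*

Two special cases follow directly from (3) and Theorem 2. In the *max-min problem*, where $g^o(x)=\min_ix_i$ and there are no side constraints, we have $D_T^*-P_T^*\le\delta_T$. In the problem of maximizing $x_1$ subject to feasible requirements $x_i\ge c_i$ for $i\ge2$, no convex envelope is needed:

$$P_\infty^*=\inf_{\lambda_2,\dots,\lambda_N\ge0}\ K(1,\lambda_2,\dots,\lambda_N)-\sum_{i\ge2}\lambda_ic_i.\tag{6}$$

**Theorem 3 (An Explicit Policy).** *Let Assumption 1 hold, let $\mathrm P$ be nonatomic, and let all services lie in $[0,1]$. Suppose that every $\rho_i$ is convex and law invariant, or that every $\rho_i$ is a value-at-risk. Then*

$$\delta_T\le\varepsilon_T\triangleq7\sqrt{\frac{N\log(6NT^2)}{T}}.$$

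*More precisely, suppose that targets $x(\lambda)\in[0,1]^N$ satisfy $\langle\lambda,x(\lambda)\rangle\le K(\lambda)$ and $x(\lambda)\ge x$ for all nonzero $\lambda\ge0$. Then the policy of Section 5, which solves (5) for one price vector per slot, has $J^T(\pi)/T\ge x-\varepsilon_T\mathbf 1$.*

**Remark 2 (The Dual Need Not Be Solved).** Consider (6) with $c_i\in[0,1]$. Let $x(\lambda)=(x_1(\lambda),c_2,\dots,c_N)$, where $x_1(\lambda)$ is the largest number in $[0,1]$ with $\langle\lambda,x(\lambda)\rangle\le K(\lambda)$. Then $x_1(\lambda)\ge P^*_\infty$. The policy is therefore feasible and globally optimal up to $\varepsilon_T$, although it never performs the possibly nonconvex minimization in (6).

**Theorem 4 (Sharpness).** *There are absolute constants $c,C>0$ such that the following hold whenever $T\ge CN^{15}$. In both parts, $\mathrm P$ is uniform on $[0,1]$ and the services lie in $[0,1]$.*

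1. *If $N\ge2$, there is an instance with CVaR users and decomposable $\Pi$ in which $\delta_T\ge\frac1{40}\sqrt{(N-1)\log T/T}$.*
2. *If $N\ge4$, there is an instance with finite $\Pi$, $N-2$ CVaR users and two users with $\rho_i=\operatorname{ess\,sup}$, whose max-min problem has $D_T^*-P_T^*\ge c\sqrt{N\log T/T}$.*

These instances depend on $T$. We do not claim that the logarithm is needed for a fixed instance, or that part (2) holds with decomposable $\Pi$.

**Remark 3.** Assumption 1 alone gives no uniform rate. Let $f=(p,1-p)$ with $p\in\{0,1\}$, and let $u_1,u_2$ be expectations under distinct laws $\mathrm Q_1,\mathrm Q_2$ with bounded densities. Lemma 1 gives $(1,1)\in\mathcal K$. However, $x_1+x_2\le1+T\,d_{\rm TV}(\mathrm Q_1,\mathrm Q_2)$ on $\mathcal R_T$.

**Example 1 (Opportunistic Scheduling).** Let $H$ be uniform on $[0,1]^N$, and call channel $i$ *on* if the $i$-th coordinate is at most $r$. One user is scheduled per slot, by any Borel rule, and receives one unit if its channel is on. With CVaR levels $\beta_i$,

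$$\mathcal K=\Big\{x\ \Big|\ \sum_{i\in S}x_i\le\Big(1-\frac{(1-r)^{|S|}}{\max_{i\in S}\beta_i}\Big)_+\text{ for all nonempty }S\subseteq\{1,\dots,N\}\Big\}.$$

Indeed, these are the constraints (3) for $\lambda\in\{0,1\}^N$. They imply the others, because the maximal weighted service is $\int_0^\infty1\{\text{some }i\text{ with }\lambda_i>t\text{ is on}\}\,dt$, and $-\mathrm{CVaR}^\beta(-\,\cdot)$ is superadditive, positively homogeneous and nondecreasing in $\beta$. For $\beta_i=1$ this is the region of Tassiulas and Ephremides [1993].

Now take $N\ge2$, $\beta_i=\frac12$ and $r=\frac12+\frac1{4N}$. In one slot, at most one user has positive risk-adjusted service, and its largest value is $\frac1{2N}$. The max-min problem thus has

$$P_1^*=0,\qquad D_1^*=\frac1{2N^2},\qquad P_\infty^*=\frac1{2N}.$$

Memory closes the static gap and gains a further factor $N$ over time sharing.

Lastly, we allow a controlled state $s_t$ in a finite set $\mathcal S$, such as a battery level or a Markov channel state. The services $f_{s,p}(h)=f(s,p(h),h)$ are dominated by $G$, and $s_{t+1}=\tau(s_t,p_t(H_t),H_t)$ for a Borel map $\tau$. Let $\mathcal R_T(s)$ be the region achievable from $s_1=s$. Put $V_0^\lambda\equiv0$ and

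$$V_{L+1}^\lambda(s)\triangleq\sup\big\{\langle\lambda,u(f_{s,p}+Y)\rangle\ \big|\ p\in\Pi,\ \langle\lambda,Y(h)\rangle\le V_L^\lambda(\tau(s,p(h),h))\text{ for all }h\big\},$$

with $Y$ bounded and Borel. This is the scalar Bellman recursion of a single agent who holds the pooled risk measure.

**Theorem 5 (Controlled Dynamics).** *Under Assumption 1, Theorem 1 holds in this model with*

$$\mathcal R_T=\bigcap_{s\in\mathcal S}\mathcal R_T(s),\qquad K(\lambda)=\sup_{L\ge1}\frac1L\min_{s\in\mathcal S}V_L^\lambda(s),$$

*and its part (2) holds from every initial state. Suppose in addition that $\max_sV_L^\lambda(s)\le\min_sV_L^\lambda(s)+B$ for some $B<\infty$, all $L$ and all $\lambda\in\Delta$. Then each $\mathcal R_T(s)$ converges to $\mathcal K$ in Hausdorff distance. If Assumption 2 also holds, the primal and dual values from each initial state converge to $P^*_\infty$.*

## 4 Proofs of Theorems 1 and 2

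### 4.1 Preliminaries on Deficits

Our policies keep a vector $z_t$ of service promised but not yet delivered, starting from $z_0=0$. A *deficit policy for $x$* chooses in slot $t$, as a function of $z_{t-1}$, a rule $p\in\Pi$ and a simple function $d:\mathcal H\to\mathbb R^N$ with

$$u(f_p+d)\ge x.\tag{7}$$

It uses $p$, and sets $z_t$ equal to $z_{t-1}+d(H_t)$ or to the positive part of this vector.

**Lemma 2 (Promise Keeping).** *A deficit policy for $x$ is admissible. If $z_T\le C\mathbf 1$ along every history, then $J^T(\pi)\ge Tx-C\mathbf 1$.*

*Proof of Lemma 2.* Each $z_t$ is a simple function of the history, and $J_{t+1}$ is a function of $z_t$. This gives admissibility. We claim that

$$J_t\ge(T-t+1)x+z_{t-1}-C\mathbf 1.$$

For $t=T+1$ this is the hypothesis. Suppose that it holds for $t+1$. Since $z_t\ge z_{t-1}+d(H_t)$, monotonicity and translation equivariance give

$$J_t\ge u(f_p+d)+(T-t)x+z_{t-1}-C\mathbf 1,$$

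and (7) completes the step. Now take $t=1$. ∎

**Lemma 3 (Bounded Deficits).** *For each $\lambda\in\Delta$, let $\mathcal D_\lambda\subset\mathbb R^N$ be a nonempty finite set with $\langle\lambda,d\rangle<0$ for all $d\in\mathcal D_\lambda$. Then there are a finite-valued map $z\mapsto\lambda(z)\in\Delta$ on $\mathbb R^N_+$ and a constant $C$ such that every sequence with*

$$z_0=0,\qquad z_t=(z_{t-1}+d_t)_+,\qquad d_t\in\mathcal D_{\lambda(z_{t-1})}$$

*satisfies $\|z_t\|_2\le C$ for all $t$.*

*Proof of Lemma 3.* The relatively open sets $\{\mu\in\Delta\mid\max_{d\in\mathcal D_\lambda}\langle\mu,d\rangle<0\}$ cover $\Delta$. Let $\lambda^1,\dots,\lambda^m$ index a finite subcover. The function $\mu\mapsto\min_j\max_{d\in\mathcal D_{\lambda^j}}\langle\mu,d\rangle$ is continuous and negative on $\Delta$, so it is at most $-c$ for some $c>0$. For each $z\ge0$ we can therefore choose $\lambda(z)$ among the $\lambda^j$ so that $\langle z,d\rangle\le-c\|z\|_1$ on $\mathcal D_{\lambda(z)}$.

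Let $b$ bound the Euclidean norms in these $m$ sets. Then

$$\|z_t\|_2^2\le\|z_{t-1}\|_2^2-2c\|z_{t-1}\|_2+b^2.$$

The norm can increase only when it is below $b^2/(2c)$, and then by at most $b$. Take $C=b+b^2/(2c)$. ∎

### 4.2 Core of the Proof: The Limit Region is $\mathcal K$

*Part (1).* Fix a policy and $\lambda\in\Delta$ with $K(\lambda)<\infty$. We show by backward induction that $\langle\lambda,J_t\rangle\le(T-t+1)K(\lambda)$ after every history. This is clear for $t=T+1$. Suppose that it holds for $t+1$, and set

$$Y(h)=J_{t+1}(h^{t-1},h)-(T-t)K(\lambda)\mathbf 1.$$

This function is Borel, is bounded by (4), and satisfies $\langle\lambda,Y\rangle\le0$. Hence

$$\langle\lambda,J_t(h^{t-1})\rangle=\langle\lambda,u(f_{p_t}+Y)\rangle+(T-t)K(\lambda)\le(T-t+1)K(\lambda).$$

Taking $t=1$ gives $\mathcal R_T\subseteq\mathcal K$.

*Part (2).* Let $x$ be interior to $\mathcal K$, so that $\langle\lambda,x\rangle<K(\lambda)$ for every $\lambda\in\Delta$. For each such $\lambda$, choose $(p,Y)$ feasible in (2) with $\langle\lambda,u(f_p+Y)\rangle>\langle\lambda,x\rangle$, and put

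$$d=Y+x-u(f_p+Y).$$

Then $u(f_p+d)=x$, and $\langle\lambda,d(\cdot)\rangle$ is bounded above by a negative constant. Round $d$ upward to a sufficiently fine rational grid. The result is simple, satisfies (7), and still has $\langle\lambda,d\rangle<0$. Let $\mathcal D_\lambda$ be its set of values.

In slot $t$, use the pair $(p,d)$ belonging to the price $\lambda(z_{t-1})$ of Lemma 3, and set $z_t=(z_{t-1}+d(H_t))_+$. Lemmas 2 and 3 give $J^T(\pi)\ge Tx-C\mathbf 1$ for every $T$. Only finitely many rational increments occur, so $z_t$ stays in a bounded subset of a lattice. The memory is therefore finite.

*Part (3).* Let $\mathcal K_0=\mathcal K\cap[-M,M]^N$. For $x\in\mathcal K$ and $\varepsilon>0$, apply part (2) to $x-\varepsilon\mathbf 1$. Together with part (1) and (4), it gives a policy with

$$x-2\varepsilon\mathbf 1\le J^T(\pi)/T\in\mathcal K_0\quad\text{for all large }T.\tag{8}$$

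By compactness, every point of $\mathcal K$ lies below a point of $\mathcal K_0$. Apply (8) to a finite $\varepsilon$-net of $\mathcal K_0$ in the sup norm. This gives $\delta_T\le3\varepsilon$ for all large $T$, and proves Theorem 1. ∎

### 4.3 Convergence of the Regions Implies Theorem 2

Consider maximizing $g^o(x)$ over $(x,y)\in\mathcal X\times\mathcal K$, subject to $g(x)\ge0$ and $y-x\ge0$. This convex program has value $P_\infty^*$, dual function $D_\infty$ and Slater point $(x^\circ,x^\circ+\sigma\mathbf 1)$. Convex duality [Rockafellar, 1970, Theorem 28.2] gives $P_\infty^*=\min D_\infty$. Since $\mathcal R_T\subseteq\mathcal K$, we have $D_T\le D_\infty$, and so $D_T^*\le P^*_\infty$.

Next let $x\in\mathcal X\cap\mathcal K$ satisfy $g(x)\ge0$, and let $\delta_T/\sigma<\theta<1$. The point $x_\theta=(1-\theta)x+\theta x^\circ$ has $x_\theta+\theta\sigma\mathbf 1\in\mathcal K$, so it is feasible for (RCP-T). By concavity,

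$$P_T^*\ge(1-\theta)g^o(x)+\theta g^o(x^\circ).$$

Take the supremum over $x$ and let $\theta\downarrow\delta_T/\sigma$. ∎

## 5 Proof of Theorem 3

The services are bounded, so we may take $q=\infty$. The difficulty is that a user with a small price $\lambda_i$ may insure everyone else. Its deficit then moves by about $1/\lambda_i$ in one slot. We first show that the *priced* transfers are bounded, and then use a potential that is sensitive only to those.

### 5.1 Preliminaries on Risk Sharing

We use the following case of [Filipović and Svindland, 2008, Theorem 2.5].

**Theorem 6 (Comonotone Risk Sharing).** *Let $\mathrm P$ be nonatomic, and let $\varrho_1,\dots,\varrho_m:\mathcal L_\infty\to\mathbb R$ be convex, law invariant, monotone and translation equivariant. For each $Z\in\mathcal L_\infty$ there are nondecreasing functions $\varphi_i:\mathbb R\to\mathbb R$, summing to the identity, such that $Z_i=\varphi_i(Z)$ minimizes $\sum_i\varrho_i(Z_i)$ subject to $\sum_iZ_i=Z$.*

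**Lemma 4 (Bounded Shares).** *In the setting of Theorem 3, let $\lambda\ge0$ have support $I\ne\emptyset$. Let $Z:\mathcal H\to[0,1]$ be Borel, and let $v\in[0,1]$ satisfy $v\le u_\lambda(Z)$. Then there are Borel functions $W_i$, $i\in I$, with*

$$u_i(W_i/\lambda_i)\ge0,\qquad\sum_{i\in I}W_i\le Z-v,\qquad\sum_{i\in I}|W_i|\le1.$$

*Proof of Lemma 4.* For values-at-risk, use the functions in the proof of Lemma 1(3). In the convex case, Theorem 6 and a change of sign give nondecreasing $\varphi_i$, summing to the identity, such that $Z_i=\varphi_i(Z)$ attains $u_\lambda(Z)$. Put

$$W_i=\varphi_i(Z)-\lambda_iu_i(\varphi_i(Z)/\lambda_i).$$

Then $u_i(W_i/\lambda_i)=0$ and $\sum_iW_i=Z-u_\lambda(Z)$. Both terms of $W_i$ lie in $[\varphi_i(0),\varphi_i(1)]$, and the lengths of these intervals sum to one. ∎

### 5.2 The Policy

Let $\Lambda=\log(6NT^2)$. If $T<49N\Lambda$, then $\varepsilon_T>1$ and any policy works. Otherwise put $\eta=\sqrt{N\Lambda/(9T)}\le1/6$, and define

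$$\Psi(z)\triangleq\min_{\mu>\max_iz_i}\ \mu-\frac1\eta\sum_{i=1}^N\log\big(\eta(\mu-z_i)\big).$$

The minimizer $\mu(z)$ exists and is unique. Its first-order condition says that the prices

$$\lambda_i(z)\triangleq\frac1{\eta(\mu(z)-z_i)}$$

sum to one. In slot $t$, with $\lambda=\lambda(z_{t-1})$, the policy does the following.

1. It sets $I=\{i\mid\lambda_i\ge1/(NT)\}$, which is nonempty, and lets $\hat\lambda$ equal $\lambda$ on $I$ and zero elsewhere.
2. It sets $v=(\langle\hat\lambda,x(\hat\lambda)\rangle-1/T)_+$ and chooses $p\in\Pi$ with $u_{\hat\lambda}(\langle\hat\lambda,f_p\rangle)\ge v$. Such a rule exists by (5) if $v>0$, and any rule works if $v=0$.
3. It takes $W_i$ from Lemma 4, applied to $\hat\lambda$, $Z=\langle\hat\lambda,f_p\rangle$ and $v$. For $i\notin I$ it sets $W_i=0$.
4. It lets $d_i$ be $x_i(\hat\lambda)+W_i/\lambda_i-f_{p,i}$, rounded upward to a multiple of $1/T$.
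5. It uses $p$ and sets $z_t=z_{t-1}+d(H_t)$.

Since $u_i(f_{p,i}+d_i)\ge x_i(\hat\lambda)\ge x_i$, this is a deficit policy for $x$.

### 5.3 The Deficit Bound

We have $|d_i|\le2+|W_i|/\lambda_i$ and $\langle\hat\lambda,d\rangle\le\langle\hat\lambda,x(\hat\lambda)\rangle-v+1/T\le2/T$. The users outside $I$ have total price at most $1/T$. Hence, for every value of $H_t$,

$$\langle\lambda,d\rangle\le\frac4T,\qquad\sum_i\lambda_i|d_i|\le3,\qquad\|d\|_\infty\le3NT.\tag{9}$$

Write $z=z_{t-1}$ and $a_i=\eta\lambda_id_i$, so that $|a_i|\le1/2$. Then $\eta(\mu(z)-z_i-d_i)=(1-a_i)/\lambda_i>0$, and $\mu(z)$ is feasible in the definition of $\Psi(z+d)$. Using $-\log(1-a)\le a+a^2$ for $|a|\le1/2$, we obtain

$$\Psi(z+d)-\Psi(z)\le-\frac1\eta\sum_i\log(1-a_i)\le\langle\lambda,d\rangle+\eta\sum_i\lambda_i^2d_i^2\le\frac4T+9\eta.$$

Since $\Psi(0)\le N/\eta$, it follows that $\Psi(z_T)\le N/\eta+4+9\eta T$.

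Now let $z=z_T$. Some price $\lambda_j(z)$ is at least $1/N$, so $\eta(\mu(z)-z_j)\le N$. By (9), $\|z\|_\infty\le3NT^2$. Therefore, for every $i$,

$$\eta(\mu(z)-z_i)\le N+6\eta NT^2\le2NT^2.$$

As $1+\log(2NT^2)\le\Lambda$, we conclude that

$$\max_iz_i<\mu(z)\le\Psi(z)+\frac N\eta\log(2NT^2)\le4+9\eta T+\frac{N\Lambda}\eta=4+6\sqrt{N\Lambda T}\le T\varepsilon_T.$$

Lemma 2 gives $J^T(\pi)/T\ge x-\varepsilon_T\mathbf 1$.

Finally, all vectors $J^T(\pi)/T$ lie in $[0,1]^N$. By (8) and compactness, every point of $\mathcal K$ lies below some $x\in\mathcal K\cap[0,1]^N$. The constant targets $x(\lambda)=x$ then give $\delta_T\le\varepsilon_T$. ∎

## 6 Proof of Theorem 4

We use services $\tilde f$ in $[-2,2]$ and pass to $f=(\tilde f+2)/4$ at the end. All risk measures below are coherent, so this divides $\delta_T$ and the max-min duality gap by four.

### 6.1 A Chain of Risk Attitudes

Fix $n\ge1$ and a horizon $L\ge C_0n^{15}$. Put

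$$a=\sqrt{\frac{n\log L}{24L}},\qquad\ell=\lfloor L/n\rfloor.$$

For a large enough absolute constant $C_0$,

$$na\le\frac14,\qquad n\ell\ge\frac{2L}3,\qquad72\,an^3L^{1/4}\le1.\tag{10}$$

The users are $0,\dots,n$. User $i$ has the CVaR at level $\beta_i=1/(1+2ia)$, with envelope $\mathbb A^i$. Let $\xi(h)=1\{h>1/2\}$. An action is $p=(p_0,\dots,p_{n-1})\in\{0,1\}^n$. With $p_n\triangleq0$, the services are

$$\tilde f_i(p,h)=\xi(h)-\frac12+a\sum_{j<n}p_j-p_i.$$

Thus $p_j=1$ charges user $j$ one unit and gives $a$ to everyone.

If $\Pi$ contains the constant rules, then

$$0\in\mathcal K.\tag{11}$$

To see this, let $m$ be the smallest index in the support of $\lambda\in\Delta$, and charge exactly the users $j<m$. Then $\langle\lambda,\tilde f\rangle=\xi-\frac12+am$. By Lemma 1(1), the pooled measure is the CVaR at level $\beta_m$, under which $\xi$ has risk-adjusted value $\frac12-am$. So $K(\lambda)\ge0$.

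Let $\zeta_j$ equal $1+2ja$ on $\{\xi=0\}$ and $1-2ja$ on $\{\xi=1\}$. Then $\zeta_j\in\mathbb A^i$ for $j\le i$. Divide the $L$ slots into an initial phase $0$ of length $L-n\ell$, followed by phases $1,\dots,n$ of length $\ell$. Let $\mathrm Q^i$ be the product law with density $\zeta_{\min\{i,j\}}$ in each slot of phase $j$, and let $\mathbb E_i$ be its expectation.

Under $\mathrm Q^n$, user $i$ should be charged from phase $i+1$ onward. The next lemma shows that one phase is too short to detect this with enough confidence.

**Lemma 5 (Late Detection).** *Let the action in slot $t$ be a Borel function of $H_1,\dots,H_t$ and of an independent seed whose law is the same under every $\mathrm Q^i$. Let $S_i$ be the total service of user $i$ over the $L$ slots. Then $\min_i\mathbb E_i\{S_i\}\le-aL/2$.*

*Proof of Lemma 5.* We may assume that $\mathbb E_i\{S_i\}\ge-aL$ for all $i<n$. Let $X_i$ count the slots in which user $i$ is charged, and let $X_i'$ count those in phases $0,\dots,i+1$. Since $\mathbb E_i\{S_i\}\le anL-\mathbb E_i\{X_i\}$, we have

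$$\mathbb E_i\{X_i'\}\le2anL,\qquad\mathbb E_i\{(X_i')^2\}\le2anL^2.$$

The count $X_i'$ is determined by the end of phase $i+1$. Up to that time, $\mathrm Q^n$ and $\mathrm Q^i$ differ only in phase $i+1$. With $r=\frac12-ia\in[\frac14,\frac12]$, their likelihood ratio $R$ on these slots satisfies

$$\mathbb E_i\{R^2\}=\Big(1+\frac{a^2}{r(1-r)}\Big)^\ell\le e^{6a^2\ell}\le L^{1/4}.$$

The Cauchy–Schwarz inequality and (10) give

$$\mathbb E_n\{X_i'\}=\mathbb E_i\{RX_i'\}\le L\sqrt{2anL^{1/4}}\le\frac L{6n}\le\frac\ell4.$$

There are $(n-i-1)\ell$ slots after phase $i+1$, so

$$\sum_{i<n}\mathbb E_n\{X_i\}\le\frac{n(n-1)}2\ell+\frac{n\ell}4.$$

Under $\mathrm Q^n$, the mean of $\xi-\frac12$ in phase $j$ is $-ja$. Consequently,

$$\mathbb E_n\{S_n\}\le a\ell\Big(-\frac{n(n+1)}2+\frac{n(n-1)}2+\frac n4\Big)=-\frac34an\ell\le-\frac{aL}2.\qquad∎$$

We also use the following fact, which comes from the dual representation of the CVaR by backward induction in (1). If under a law $\mathrm Q$ the conditional density of each $H_t$ given the past lies in $\mathbb A^i$, then

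$$J_i^T(\pi)\le\mathbb E_{\mathrm Q}\{\text{total service of user }i\}.\tag{12}$$

For part (1) of the theorem, take $n=N-1$ and $L=T$, and let $\Pi$ consist of all Borel maps into $\{0,1\}^n$. Lemma 5 and (12) give $\min_iJ_i^T(\pi)/T\le-a/2$ for every policy. By (11) and rescaling,

$$\delta_T\ge\frac a8\ge\frac1{40}\sqrt{\frac{n\log T}T}.$$

### 6.2 The Lagrangian Gap

For part (2), we force the system above to run in a small fraction $\alpha$ of the slots. The primal loss is then proportional to $\sqrt\alpha$, while the dual loss is at most proportional to $\alpha$.

Let $n=N-3$, $\alpha=3500^{-2}$ and $L=\lfloor\alpha T-T^{3/4}\rfloor$. Define $a$ and the users $0,\dots,n$ as above. If $T\ge CN^{15}$ for a large absolute constant $C$, then $L\ge C_0n^{15}$, $6(n+1)\le T$, and

$$L\ge\tfrac45\alpha T,\qquad a\le T^{-1/4},\qquad12nT^{3/4}\le L,\qquad\log L\ge\tfrac{24}{25}\log T.\tag{13}$$

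Let $\Pi$ consist of the constant rules $(b,p)\in\{0,1\}\times\{0,1\}^n$, and call a slot *active* if $b=1$. User $i\le n$ receives $b\tilde f_i(p,h)$. Two further users, both with risk measure $\operatorname{ess\,sup}$, receive $b-\alpha$ and $\alpha-b$. Write $\omega=\sqrt{n\log T/T}$.

*The primal value.* Consider a policy whose risk-adjusted rates are all at least $-a$. A nested essential infimum is the essential infimum over the whole horizon. The last two users therefore force the number $\nu$ of active slots to satisfy $|\nu-\alpha T|\le aT$ almost surely. By (13),

$$L\le\nu\le L+3T^{3/4}.\tag{14}$$

For $i\le n$, generate the states from two independent lists. The first $L$ entries of the first list have law $\mathrm Q^i$, and all other entries of both lists are independent with law $\mathrm P$. An active slot reads the next entry of the first list, and an inactive slot reads the next entry of the second. This is well defined because activity is decided before the state is seen.

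The resulting law is absolutely continuous with respect to $\mathrm P^{\otimes T}$, so (14) still holds. Its conditional densities lie in $\mathbb A^i$, so (12) applies. The actions in the first $L$ active slots satisfy the hypothesis of Lemma 5, with the second list as the seed. On the null event $\nu<L$, we define the missing actions arbitrarily. Each later active slot contributes at most $na$ in conditional mean. Hence some user $i\le n$ has

$$J_i^T(\pi)\le-\frac{aL}2+3naT^{3/4}\le-\frac{aL}4\le-\frac{\alpha aT}5.$$

A policy with some rate below $-a$ has a still smaller minimum. Since $L\le\alpha T$, (13) gives $a\ge\omega/(5\sqrt\alpha)$. Thus

$$P_T^*\le-\frac{\sqrt\alpha}{25}\,\omega.$$

*The dual value.* The policy that is never active achieves $(0,\dots,0,-\alpha,\alpha)$. Now apply Theorem 3 and (11) to the users $0,\dots,n$. Since

$$28\sqrt{(n+1)\log(6(n+1)T^2)/T}\le70\,\omega,$$

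some policy that is always active achieves $(-70\omega,\dots,-70\omega,1-\alpha,\alpha-1)$.

For every $y$ in the convex hull of $\mathcal R_T$, the definition of $D_T$ gives $D_T^*\ge\min_iy_i$. Weighting the two points by $1-\alpha$ and $\alpha$ gives $D_T^*\ge-70\alpha\omega$. Therefore

$$D_T^*-P_T^*\ge\sqrt\alpha\Big(\frac1{25}-70\sqrt\alpha\Big)\omega=\frac{\sqrt\alpha}{50}\,\omega.$$

Rescaling the services and using $n\ge N/4$ completes the proof. ∎

## 7 Proof of Theorem 5

Fix $\lambda\in\Delta$. The induction of Section 4.2, now with $Y=J_{t+1}(h^{t-1},\cdot)$, gives

$$\langle\lambda,x\rangle\le V_T^\lambda(s)/T\quad\text{for all }x\in\mathcal R_T(s).\tag{15}$$

Hence $\mathcal R_T\subseteq\mathcal K$.

For achievability we work in blocks. An *$L$-slot plan from $s$* consists of a policy and a terminal transfer $D:\mathcal H^L\to\mathbb R^N$. We require the chosen rules, the states and $D$ to depend on the history only through the cells of a finite Borel partition of $\mathcal H$. The *value* of the plan is the vector $J_1$ obtained from (1) with $J_{L+1}=D$. Adding a constant vector to $D$ adds that vector to the value.

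We claim that for every real $v<V_L^\lambda(s)$, there is a plan from $s$ with $\langle\lambda,D\rangle\le0$ whose value $w$ satisfies $\langle\lambda,w\rangle>v$.

For $L=0$, take $D=0$. For the step from $L$ to $L+1$, choose $(p,Y)$ feasible in the definition of $V^\lambda_{L+1}(s)$, with $\langle\lambda,u(f_{s,p}+Y)\rangle>v$. Each $u_i$ is $1$-Lipschitz for the sup norm. By lowering $Y$ slightly, we can therefore keep this inequality, make $Y$ simple, and make its budget constraint strict.

The pair consisting of $Y$ and the next state takes finitely many values $(y,s')$. For each of them, the induction hypothesis gives an $L$-slot plan from $s'$, with value $w'$ and transfer $D'$, such that $\langle\lambda,w'\rangle>\langle\lambda,y\rangle$ and $\langle\lambda,D'\rangle\le0$. Replace $D'$ by $D'+y-w'$. The last inequality persists, and the value becomes exactly $y$. Using $p$ and then these plans proves the claim.

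Now let $x$ be interior to $\mathcal K$. For each $\lambda\in\Delta$, there is $L=L_\lambda$ with $L\langle\lambda,x\rangle<\min_sV_L^\lambda(s)$. For each $s$, apply the claim with $v=L\langle\lambda,x\rangle$. Replace $D$ by $d=D+Lx-w$, and round $d$ slightly upward to rational values. The new plan has value at least $Lx$, and $\langle\lambda,d\rangle<0$. Let $\mathcal D_\lambda$ be the finite set of all values of these transfers, over all $s$.

Apply Lemma 3. At the start of a block with deficit $z$ and state $s$, run the plan belonging to $\lambda(z)$ and $s$. At its end, replace $z$ by $(z+d)_+$. Then $z\le C\mathbf 1$ throughout, and the memory is finite.

Let $\bar L$ be the largest block length used, and put $C'=C+\bar L(M+\|x\|_\infty)$. We show by induction on $r$ that, if $r$ slots remain at the start of a block, the continuation value is at least

$$rx+z-C'\mathbf 1.$$

For $r<\bar L$ this follows from (4). Otherwise the block, of length $L$, is completed, and the value after it is at least $(r-L)x+z+d-C'\mathbf 1$. The plan with terminal transfer $d$ has value at least $Lx$, so monotonicity and translation equivariance complete the step.

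Thus $J^T\ge Tx-C'\mathbf 1$ from every initial state. The proof that $\delta_T\to0$ is as in Section 4.2, with $J^T/T$ replaced by its componentwise minimum over the initial states.

Under the additional hypothesis, (15) gives $\mathcal R_T(s)\subseteq\mathcal K+(B/T)\mathbf 1$. Together with $\mathcal R_T\subseteq\mathcal R_T(s)$, this proves Hausdorff convergence. The lower bound on $P_T^*$ in Section 4.3 is unchanged. If $(\lambda_g^*,\lambda^*)$ minimizes $D_\infty$, then $D_T^*\le P_\infty^*+B\|\lambda^*\|_1/T$. Both values therefore converge to $P^*_\infty$. ∎
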